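# Cut Now or Cut Later: The Two-Stage Multi-cut Gap of Every Graph, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage multi-cut problem of Dhamdhere, Goyal, Ravi and Singh, some edges are cut before the terminal pairs are known. One of a listed set of scenarios then occurs, all prices rise by a common factor, and the cut is completed. We ask whether there is any graph on which the second stage makes the natural linear relaxation substantially weaker.

There is none. For every undirected graph $G$, the integrality gaps of the ordinary, stochastic and demand-robust problems, each taken in the worst case over costs and demands on $G$, agree up to a universal constant. All three are $\Theta(\log h)$, where $K_h$ is the smallest clique that is not a minor of $G$. The upper bound gives a randomized polynomial-time $O(\log h)$-approximation for any number of scenarios and pairs. The rounding of the first stage never looks at the scenarios, and it extends to explicit scenario trees with $T$ stages with factor $O(T^2\log h)$.

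## 1 Introduction

The quality of the linear relaxation of multi-cut is governed by the clique minors of the graph. Garg, Vazirani and Yannakakis [13] showed that its gap is at most logarithmic in the number of pairs, and that expanders attain this bound. The decomposition of Klein, Plotkin and Rao [18] gives a constant gap when a fixed minor is excluded. After further work [1], Conroy and Filtser [7] obtained the optimal bound $O(\log h)$ for graphs with no $K_h$ minor.

Less is known when the cut is bought in two installments. Dhamdhere et al. [10] introduced the demand-robust and stochastic versions of multi-cut. They rounded both relaxations within $O(\log rm\,\log\log rm)$, for $m$ scenarios of at most $r$ pairs each.

### 1.1 Does recourse widen the gap?

A fractional two-stage solution puts a different metric on the graph for each scenario, and one first-stage cut must serve them all. A cluster of small diameter in one metric may be stretched by the next. For this reason the algorithm of [10] cuts recursively and charges the same first-stage volume many times.

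This raises a question about each individual graph. Can the relaxation be accurate on $G$ for all one-stage instances, yet much less accurate once there is recourse? We show that it cannot. Since the one-stage gap is $\Theta(\log h)$, this requires the exact order of growth in $h$. Even a bound of $O(\log h\log\log h)$ would leave the question open.

### 1.2 Relation to Earlier Work

To our knowledge, the bounds of [10] are the best published for two-stage multi-cut with listed scenarios. For the single-root min-cut problem, Golovin et al. [14] obtained constant factors. Gupta, Nagarajan and Ravi [16] studied a different model, in which any $k$ pairs may appear. Guruganesh, Sanità and Swamy [17] rounded a closely related relaxation for multi-route cuts, again with one metric per demand. Like [10], they use the recursion of Seymour [22] and lose its extra $\log\log$ factor.

Our main tool is related to flow-expander decompositions. In general graphs these are known with overhead $\log^{1+o(1)}n$, by Bansal, Jambulapati and Saranurak [4], and $O(\log n\log\log n)$, by Anand [2]. We need a weaker object, in which flows may leave their clusters and a small fraction of the weight is exempt. We construct it with overhead $O(\log h)$.

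### 1.3 Model and Notation

The input is an undirected graph $G=(V,E)$ on $n$ vertices with edge costs $c$. Scenario $k\in\{1,\dots,m\}$ has a set of terminal pairs and an inflation factor $\sigma_k$. A solution consists of edge sets $E_0,E_1,\dots,E_m$ such that $E_0\cup E_k$ separates every pair of scenario $k$. The robust objective is $c(E_0)+\max_k\sigma_kc(E_k)$. Given probabilities $p_k$, the stochastic objective is $c(E_0)+\sum_kp_k\sigma_kc(E_k)$.

The relaxation of [10] replaces each $E_k$ by a vector $x^k\ge0$ of cost $c\cdot x^k$, and requires

$$(x^0+x^k)(P)\ge1\quad\text{for every path }P\text{ joining a pair of scenario }k.\tag{1.1}$$

Let $\mathrm{gap}_{\rm rob}(G)$ and $\mathrm{gap}_{\rm sto}(G)$ be the suprema of the two integrality gaps over all instances on $G$. Let $\mathrm{gap}(G)$ be the same quantity for ordinary multi-cut. Throughout, $h\ge3$ is an integer such that $G$ has no $K_h$ minor, and $h(G)$ is the least such integer.

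Edges of cost zero can be cut at the outset, so we assume $c>0$. For lengths $y\ge0$, $d_y$ is the shortest-path distance. For $S\subseteq R\subseteq V$, $\delta_R(S)$ is the set of edges between $S$ and $R\setminus S$, and $\delta=\delta_V$. For a partition $\mathcal P$ of $V$, $\mathcal P(u)$ is the part containing $u$, and $c(\mathcal P)$ is the cost of the edges between parts. Logarithms are natural, and $\mathrm{poly}(\cdot)$ denotes a polynomial with absolute constants.

### 1.4 Results

**Theorem 1.1** *Let $G$ have no $K_h$ minor. Every solution of (1.1) can be rounded, in randomized polynomial time, to a feasible solution with*

$$c(E_k)\le O(\log h)\,c\cdot x^k\quad\text{for all }k=0,1,\dots,m\text{ simultaneously.}$$

**Theorem 1.2** *For every graph $G$ with at least one edge, $\mathrm{gap}(G)$, $\mathrm{gap}_{\rm sto}(G)$ and $\mathrm{gap}_{\rm rob}(G)$ are all $\Theta(\log h(G))$, with universal constants.*

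| Multi-cut problem | Earlier rounding | This paper |
|---|---|---|
| One stage | $O(\log r)$ [13], $O(\log h)$ [7] | |
| Two stages, stochastic | $O(\log rm\log\log rm)$ [10] | $O(\log h)$ |
| Two stages, robust | $O(\log rm\log\log rm)$ [10] | $O(\log h)$ |
| $T$ stages, explicit tree | | $O(T^2\log h)$ |

**Figure 1. Result summary.** One can always take $h\le n+1$. The bound of [10] remains the better one when $rm$ is very small compared with $h$.

### 1.5 Contributions

In Section 2 we show that the $\log h$ loss in low-diameter partitions almost disappears if a part may be covered by $\mathrm{poly}(h)$ balls instead of one. The proof combines Baker-type layering [9, 11, 12] with a metric version of the interior-point recursion from differential privacy [5].

In Section 3 we peel off small sparse sets greedily, using a linear program in the style of Bansal et al. [3]. This gives a single partition whose parts are, apart from a little weight, covered by few small balls in *every* metric of bounded cost. The counting step uses the sampling method of Clarkson and Shor [6].

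In Section 4 we refine this partition until most vertices of each part can send flow to nearly the same distribution of destinations. We use three standard ideas: the Gibbs form of a rate-distortion optimizer [8], correlated sampling [19], and conditioning on samples to reduce mutual information [21]. The saving over recursive region growing comes from the fact that conditioning on $N$ samples multiplies our bound on the cut by only $\sqrt N$.

In Section 5 we use these flows to round the first stage without seeing the scenarios, and we prove Theorems 1.1 and 1.2. Running times are discussed in Section 5.3.

## 2 Partitions with Few Centers

### 2.1 Tools

We use three facts about a graph $H$ with no $K_h$ minor.

**Fact 2.1 ([23])** *If $H$ is simple, it has $O(h\sqrt{\log h})\,|V(H)|$ edges.*

**Fact 2.2 ([1, Theorem 4])** *For lengths $y$ and $D>0$, there is a random partition of $H$ in which each part induces a connected subgraph of diameter at most $D$, and each edge $e$ is cut with probability $O(h^2y_e/D)$.*

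**Fact 2.3** *For every integer $a\ge2$ there is a random set $X\subseteq V(H)$, containing each vertex with probability at most $1/a$, such that $H-X$ has treewidth at most $a\cdot\mathrm{poly}(h)$.*

Fact 2.3 is the decomposition of [9] with polynomial dependence on $h$, which follows from two results. By [15, Theorem 1.1], $H$ is obtained by clique-sums from pieces that, after deleting $\mathrm{poly}(h)$ apex vertices, almost embed in a surface. The genus, the number of vortices and their depth are all $\mathrm{poly}(h)$. By [11, Section 5], such an apex-free piece has a layering, and a tree decomposition whose bags contain $\mathrm{poly}(h)$ vertices of each layer.

Root the clique-sum tree and choose a random residue modulo $a$ for each piece. Put $v$ in $X$ if, in the highest piece containing it, $v$ is not an apex and its layer has the chosen residue. Now remove from a piece the set $X$, its apices, and the clique it shares with its parent, which has size $\mathrm{poly}(h)$. Each remaining component lies in fewer than $a$ consecutive layers. So every piece minus $X$ has treewidth $a\cdot\mathrm{poly}(h)$, and clique-sums preserve this bound.

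### 2.2 Choosing a level consistently

Consider a finite set with a distance $d$, where zero and infinite distances are allowed. Let $B(u,\ell)$ denote closed balls, and let $\varphi$ be a function into $\{0,\dots,M-1\}$. We want a random integer-valued function $F$ with

$$\varphi(u)\le F(u)\le\max_{B(u,1)}\varphi,\qquad \Pr[F(u)\ne F(v)]\le\gamma\, d(u,v).\tag{2.1}$$

The second condition is imposed on pairs at finite distance. Let $\gamma(M)$ be the least $\gamma$ for which this is always possible.

**Lemma 2.4** *$\gamma(M)\le M$, and $\gamma(2^b)\le8\gamma(b+1)+16$.*

**Proof:** For the first bound, take $F(u)=\max_{B(u,\theta)}\varphi$ with $\theta$ uniform in $[0,1]$. This value is determined by comparing $\theta$ with the distances from $u$ to the sets $\{\varphi\ge j\}$. Each such distance is 1-Lipschitz in $u$.

For the second bound, by scaling it suffices to achieve the constant $\gamma(b+1)+2$ with radius 8 in place of 1. Put $\varphi'(u)=\max_{B(u,4)}\varphi$. Let $I_\theta(u)$ be the smallest interval containing $\varphi'(B(u,\theta))$. Every value in $I_4(u)$ lies between $\varphi(u)$ and $\max_{B(u,8)}\varphi$.

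Let $\psi(u)\in\{0,\dots,b\}$ be the least $j$ such that $I_1(u)$ lies in one dyadic block of $2^j$ integers. Apply (2.1) to $\psi$ to obtain a random function $J$. Let $A(u)$ be the dyadic block of size $2^{J(u)}$ containing $\varphi'(u)$. The *candidates* of $u$ are the at most four endpoints of the two halves of $A(u)$, or its only element if $J(u)=0$.

Some candidate lies in $I_2(u)$. This is clear if $J(u)=0$. Otherwise some $u'\in B(u,1)$ has $\psi(u')\ge J(u)$. Then $I_2(u)$ is not contained in the half of $A(u)$ that holds $\varphi'(u)$, so it contains an endpoint of that half.

Choose $\theta$ uniformly in $[2,4]$, independently of $J$, and let $F(u)$ be the least candidate in $I_\theta(u)$. Suppose $d(u,v)\le1$ and $J(u)=J(v)$. Then $\varphi'(v)\in I_1(u)\subseteq A(u)$, so $u$ and $v$ have the same candidates. A candidate $j$ belongs to $I_\theta(u)$ exactly when

$$\theta\ge\max\{d(u,\{\varphi'\le j\}),\ d(u,\{\varphi'\ge j\})\},$$

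and the right side is 1-Lipschitz. Hence $\Pr[F(u)\ne F(v)]\le(\gamma(b+1)+4/2)\,d(u,v)$. For $d(u,v)>1$ this bound is trivial. ■

Applying the recursion four times gives

$$\gamma(M)=O(\log\log h)\quad\text{whenever}\quad M\le2^{2^{\mathrm{poly}(h)}}.\tag{2.2}$$

### 2.3 The partition

The depth reduction in the next lemma follows Dvořák and Sereni [12].

**Lemma 2.5** *Let $H$ have no $K_h$ minor, and let $a\ge2$ be an integer. There are a random set $X$, containing each vertex with probability at most $2/a$, and a rooted forest on $V(H)\setminus X$ such that:*

1. *every edge of $H-X$ joins an ancestor and a descendant;*
2. *for each node $z$, at most $\mathrm{poly}(ah)$ proper ancestors of $z$ have a neighbor in the subtree of $z$;*
3. *the depth is at most $2^{2^{\mathrm{poly}(ah)}}$.*

**Proof:** Apply Fact 2.3, and complete the remainder to a chordal graph of clique number at most $w=\mathrm{poly}(ah)$. Take breadth-first layers in each component. Each layer is chordal with clique number at most $w-1$. Moreover, the neighbors in the previous layer of any connected subset of a layer form a clique [20].

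Put $k=aw$. Delete the layers in a random residue class modulo $k$, and recurse inside each remaining layer with the same $k$. A vertex is deleted with probability at most $w/k=1/a$.

By induction on the clique number, what remains has treedepth at most $k^{w-1}$. Indeed, in a run of fewer than $k$ layers we can stack the treedepth forests of the layers. The tree of each component is hung below the deepest of its neighbors in the previous layer. These neighbors form a clique, so they lie on one root path. It follows that every path in the remaining chordal graph has fewer than $2^{k^{w-1}}$ vertices.

Finally, order this chordal graph so that the later neighbors of each vertex form a clique. Make the earliest of them its parent. Every other later neighbor of a vertex is then a later neighbor of its parent. This gives property 1. It also shows that the ancestors in property 2 are neighbors of $z$, so there are fewer than $w$ of them. Forest edges are edges of the chordal graph, which gives property 3. ■

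**Theorem 2.6** *There are $1\le g=O(\log\log h)$ and $q=\mathrm{poly}(h)$ with the following property. For every graph with no $K_h$ minor, all lengths $y$ and every $\ell>0$, there is a partition $\mathcal C$ with $c(\mathcal C)\le g\,(c\cdot y)/\ell$, each part of which is covered by at most $q$ balls of $d_y$-radius $\ell$.*

**Proof:** Scale $y$ so that $\ell=2$. Fact 2.2 gives a partition into connected *cells* of diameter at most 1, of cost at most $a\,(c\cdot y)$ for an integer $a=O(h^2)$. Contract the cells and apply Lemma 2.5 with this $a$. Make each cell of $X$ a separate part, at expected cost at most $4\,c\cdot y$. Let $G'$ be the subgraph induced by the other cells.

Let the forest have $M$ levels, numbered so that roots have level $M-1$ and a child is one level below its parent. Let $\varphi(u)$ be the level of the cell of $u$. Take $F$ as in (2.1), using distances in $G'$. Let $z(u)$ be the ancestor at level $F(u)$ of the cell of $u$, and group the vertices by $z(u)$.

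If $uv$ is an edge of $G'$ with $F(u)=F(v)$, then $z(u)=z(v)$ by property 1. So the total expected cost is at most $(4+\gamma(M))\,c\cdot y$, and (2.2) applies.

From $u$, some path of length at most 1 in $G'$ reaches level $F(u)$ or higher. By property 1, it stays below $z(u)$ until it first does so. The cell it then enters is either $z(u)$ or one of the ancestors in property 2. One vertex from each of these $\mathrm{poly}(h)$ cells therefore gives balls of radius 2 that cover the part. ■

## 3 One Partition for All Metrics

**Problem Definition** Let $G$ be connected, let $\mu$ be a probability measure on $V$, and let $K>0$ be a budget. We want a partition $\mathcal S$ of cost at most $K$, chosen before $y$ is known, for which a conclusion like that of Theorem 2.6 holds outside a set of small measure.

### 3.1 Algorithm

**Lemma 3.1** *Given $R\subseteq V$ with $\mu(R)>0$, we can find a connected set $S\subseteq R$ such that*

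1. *$\mu(S)>0$ and $c(\delta_R(S))\le K\mu(S)$;*
2. *$\mu(S)\le4q\,\mu(Y)$ for every $Y\subseteq R$ with $\mu(Y)>0$ and $c(\delta_R(Y))\le K\mu(Y)/(9g)$.*

**Proof:** In $G[R]$, consider the following system in $f\ge0$ on the vertices and $y\ge0$ on the edges:

$$\sum_u\mu(u)f_u=1,\qquad c\cdot y\le\frac K{9g},\qquad y_{uv}\ge|f_u-f_v|,$$

$$\sum_v\mu(v)\max\{0,\,f_u-d_y(u,v)\}\le s f_u\quad\text{for all }u.$$

With variables for the distances, this is a linear program. A set $Y$ as in the statement gives a solution for every $s\ge\mu(Y)$: divide the indicators of $Y$ and $\delta_R(Y)$ by $\mu(Y)$. In particular, $Y=R$ gives a solution for $s=1$. Among the powers of two between the least positive vertex mass and 1, take the least feasible $s$. Then $s\le2\mu(Y)$ for every such $Y$.

For $\theta>0$ let $R_\theta=\{u:\theta<f_u\le2\theta\}$. Partition $G[R_\theta]$ by Theorem 2.6 with radius $\frac12\min_{R_\theta}f\ge\theta/2$, and split the parts into components. The last constraint, applied at the center of a ball, shows that the ball has mass at most $2s$. So every part has mass at most $2qs$.

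A vertex $u$ lies in $R_\theta$ exactly when $\theta\in[f_u/2,f_u)$. Therefore

$$\int\mu(R_\theta)\,d\theta=\frac12,\qquad\int c(\delta_R(R_\theta))\,d\theta\le\frac32\,c\cdot y,\qquad\int\frac1\theta\sum_{e\subseteq R_\theta}c_ey_e\,d\theta\le(\log2)\,c\cdot y.$$

The sum of $c(\delta_R(S))$ over the parts $S$ thus has integral at most $(\frac32+4g\log2)\,c\cdot y\le K/2$. Comparing with the first integral, some part satisfies condition 1 for some $\theta$. There are only $O(n)$ distinct sets $R_\theta$ to try. ■

> **Algorithm Peel**
> 1. Set $R\leftarrow V$ and $\mathcal S\leftarrow\emptyset$.
> 2. While $\mu(R)>0$, take $S$ from Lemma 3.1, add it to $\mathcal S$, and remove it from $R$.
> 3. Add the components of $G[R]$ to $\mathcal S$.

We call the members of $\mathcal S$ *pieces*. They are connected, and $c(\mathcal S)\le K$.

### 3.2 Analysis

The first lemma says that a cheap partition can rarely have parts much smaller than the pieces.

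**Lemma 3.2** *For every partition $\mathcal Y$ of $V$,*

$$\mu\{u:\ \mu(\mathcal S(u))>4q\,\mu(\mathcal Y(u))\}\le18g\,c(\mathcal Y)/K.$$

**Proof:** Let $Y'$ be the set of such vertices in a part $Y$, and suppose $\mu(Y')>0$. Let $S$ be the first piece that meets $Y'$, and let $R$ be the residual set from which $S$ was taken. Then $Y'\subseteq Y\cap R$ and $\mu(S)>4q\,\mu(Y\cap R)$. By Lemma 3.1,

$$c(\delta(Y))\ge c(\delta_R(Y\cap R))>K\mu(Y')/(9g).$$

Summing over $Y$ proves the lemma. ■

Next we show that a cheap partition cannot shatter the pieces, even if its parts are large and run across them.

**Lemma 3.3** *Let $0<\varepsilon<1$, and let $\mathcal C$ be a partition with $c(\mathcal C)\le\varepsilon K$. There is a set $W$ with $\mu(V\setminus W)\le217g\varepsilon$ such that, for each piece $S$, the set $S\cap W$ meets at most $\mathrm{poly}(h/\varepsilon)$ parts of $\mathcal C$.*

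**Proof:** Delete the edges cut by $\mathcal S$ or $\mathcal C$, and call the resulting components *cells*. Give a cell $A$ the weight $\omega(A)=\mu(A)+c(\delta(A))/K$. The total weight is at most 5.

Contract the cells. Inside the parts of $\mathcal C$, apply Fact 2.2 with unit lengths and an integer $D=O(h^2/\varepsilon)$. The edges involved have total cost at most $K$. We obtain a refinement $\mathcal C'$ of $\mathcal C$ with $c(\mathcal C')\le2\varepsilon K$, in which any two cells of a part are joined inside it by a path of at most $D$ steps. For $C\in\mathcal C'$, let $z_C$ be a heaviest cell and let $b_C=\omega(z_C)$.

*Step 1: most vertices share a part with a heavy cell.* By Fact 2.3, we can remove from $C$ cells of weight at most $\varepsilon\omega(C)$ so that the rest has a tree decomposition with bags of at most $w=\mathrm{poly}(h/\varepsilon)$ cells. Repeatedly take a lowest bag whose subtree still carries weight more than $wb_C/\varepsilon$, remove that bag, and set the subtree aside. Each bag weighs at most $wb_C$, so this removes weight at most $\varepsilon\omega(C)$. Every remaining component weighs at most $wb_C/\varepsilon$.

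Let $\mathcal Y$ consist of all these components and the individual removed cells. Then $c(\mathcal Y)\le2\varepsilon K+10\varepsilon K$. By Lemma 3.2, outside a set of measure at most $216g\varepsilon$ we have

$$\mu(\mathcal S(u))\le M_1\,b_{\mathcal C'(u)},\qquad\text{where }M_1=4qw/\varepsilon.\tag{3.1}$$

*Step 2: the incidence graph is sparse.* Join $S\in\mathcal S$ to $C\in\mathcal C'$ when they intersect. Consider a subgraph of this bipartite graph with $k$ nodes and $k'$ edges. Select each of its pieces independently with probability $p=1/(D+1)$. For each of its parts $C$ such that $z_C$ is not in a selected piece, let $C^\circ$ be the component of $z_C$ in $C$ minus the selected pieces. The selected pieces and the sets $C^\circ$ are disjoint and connected. By Fact 2.1, only $O(h^2k)$ pairs of them are adjacent.

At most $k$ edges $(S,C)$ have $z_C\subseteq S$. For any other edge, take a shortest path in $C$ from $z_C$ to a cell of $S$. Before its last cell it visits at most $D$ pieces, all different from $S$. With probability at least $p(1-p)^D\ge p/e$, the piece $S$ is selected and none of these is. In that case $S$ is adjacent to $C^\circ$.

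Hence $(k'-k)\,p/e=O(h^2k)$. So every subgraph has a node of degree at most some $M_2=O(Dh^2)$. Removing such nodes one at a time orients the incidence graph with out-degrees at most $M_2$.

*Step 3: counting.* Call an edge $(S,C)$ *relevant* if $\mu(S)\le M_1b_C$. Charging each relevant edge to its tail gives

$$\sum_{(S,C)\text{ relevant}}\mu(S)\le M_2\Big(\sum_S\mu(S)+M_1\sum_Cb_C\Big)\le M_2(1+5M_1).$$

So the pieces with more than $M_2(1+5M_1)/\varepsilon$ relevant edges have total mass at most $\varepsilon$. Let $W$ consist of the vertices outside these pieces that satisfy (3.1). For every $u\in W$ the edge $(\mathcal S(u),\mathcal C'(u))$ is relevant, which proves the lemma. ■

**Theorem 3.4** *For every $y\ge0$ and $0<\kappa<1$, there is a set $W$ with $\mu(V\setminus W)\le\kappa$ such that, for each piece $S$, the set $S\cap W$ is covered by $\mathrm{poly}(h/\kappa)$ balls of $d_y$-radius $217g^2(c\cdot y)/(\kappa K)$.*

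**Proof:** The case $y=0$ is trivial. Otherwise apply Theorem 2.6 with this radius. The resulting partition costs at most $\varepsilon K$ for $\varepsilon=\kappa/(217g)$. Now apply Lemma 3.3. ■

## 4 Linking the Parts

**Problem Definition** Let $G$ and $\mu$ be as in Section 3. A *plan* $(\lambda,Q)$ consists of a measure $\lambda\le\mu$ and a distribution $Q_u$ on $V$ for each vertex $u$. It asks $u$ to send $\lambda(u)Q_u(z)$ units of flow to $z$. The plan is *$\rho$-routable* if these flows can be sent simultaneously in $G$ with load at most $\rho c_e$ on every edge. By linear programming duality, this is equivalent to

$$\sum_u\lambda(u)\,\mathbb E_{z\sim Q_u}d_y(u,z)\le\rho\,(c\cdot y)\quad\text{for all }y\ge0.\tag{4.1}$$

The *information* of a plan with respect to a partition $\mathcal P$ is

$$I_{\mathcal P}(\lambda,Q)=\min_\nu\sum_u\lambda(u)\,\mathrm{KL}(Q_u\,\|\,\nu_{\mathcal P(u)}),$$

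where $\nu$ assigns a distribution to each part. If $U$ is drawn in proportion to $\lambda$ and $Z\sim Q_U$, this equals $\lambda(V)\,I(U;Z\mid\mathcal P(U))$. It is continuous and convex in $Q$.

Fix a constant $\eta\in(0,1)$. We want a cheap partition and a routable plan with $\lambda(V)\ge1-\eta$ and information at most $\eta$.

### 4.1 Algorithm

Put $L=A\log h$, where $A$ is a sufficiently large constant depending only on $\eta$, and put $\kappa=L^{-1/4}$. Let $\mathcal S$ be the output of Algorithm Peel with $K=L$. Since $g=O(\log L)$, we have $217g^2\le L^{1/4}$ for large $A$. Theorem 3.4 then gives the following statement.

**(★)** *For every $y\ge0$ there are a set $W$ with $\mu(V\setminus W)\le\kappa$ and a map $\pi:W\to V$ with $d_y(u,\pi(u))\le(c\cdot y)/\sqrt L$. The map takes at most $e^L-1$ values on each piece.*

> **Algorithm Link**
> 1. Start with $\mathcal P=\mathcal S$ and the plan of Lemma 4.1.
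> 2. For $i=0,1,2,\dots$, as long as $3L\,2^{-i}>\eta$, apply Lemma 4.2 with $t=3L\,2^{-i}$ and $\Delta=2^{-i/4}$.

### 4.2 Analysis

**Lemma 4.1** *There is a 3-routable plan with $\lambda(V)\ge1-3\kappa$ and $I_{\mathcal S}(\lambda,Q)\le3L$.*

**Proof:** Allow an extra destination $\bot$, with $d_y(u,\bot)=L/\kappa$ for all $u$ and $y$. Consider

$$\Phi(Q,y)=I_{\mathcal S}(\mu,Q)+\sum_u\mu(u)\,\mathbb E_{z\sim Q_u}d_y(u,z),\qquad y\ge0,\quad c\cdot y\le L.$$

This function is convex in $Q$ and concave in $y$, on compact convex domains.

For a given $y$, send each $u\in W$ to $\pi(u)$ and all other vertices to $\bot$. By (★), this gives $\Phi\le L+\sqrt L+L\le3L$. By the minimax theorem, a single $Q$ has $\Phi(Q,y)\le3L$ for all $y$.

This $Q$ sends mass at most $3\kappa$ to $\bot$. Put $\lambda(u)=\mu(u)Q_u(V)$ and condition each $Q_u$ on $V$. By the chain rule for KL divergence, the information does not increase. Inequality (4.1) holds with $\rho=3$ when $c\cdot y=L$, and hence for all $y$ by scaling. ■

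**Lemma 4.2** *Let $\mathcal P$ refine $\mathcal S$. Let $(\lambda,Q)$ be $\rho$-routable with $I_{\mathcal P}(\lambda,Q)\le t$, where $0<t\le3L$, and let $\Delta\ge24/\sqrt L$. Then there are a refinement $\mathcal P'$ of $\mathcal P$ and a $(\rho+\Delta)$-routable plan $(\lambda',Q')$ with*

$$\lambda'(V)\ge\lambda(V)-\kappa,\qquad I_{\mathcal P'}(\lambda',Q')\le t/2,\qquad c(\mathcal P')\le c(\mathcal P)+12\sqrt{Lt}/\Delta.$$

**Proof:** *Step 1: a plan that varies slowly along edges.* Let $(Q',y)$ be a saddle point of

$$I_{\mathcal P}(\lambda,Q')+\sum_u\lambda(u)\,\mathbb E_{z\sim Q'_u}d_y(u,z)-\rho\,(c\cdot y),\qquad y\ge0,\quad c\cdot y\le t/\Delta,$$

where $Q'$ minimizes and $y$ maximizes. The given plan shows that the value is at most $t$. Testing $Q'$ against all lengths of cost exactly $t/\Delta$ shows that $(\lambda,Q')$ is $(\rho+\Delta)$-routable.

Let $\nu$ attain the minimum in $I_{\mathcal P}(\lambda,Q')$. For a part $P$ and any vertex $v\in V$, define the distribution

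$$Q^P_v(z)\ \propto\ \nu_P(z)\,e^{-d_y(v,z)}.$$

It is the unique minimizer of $\mathrm{KL}(\,\cdot\,\|\nu_P)+\mathbb E\,d_y(v,z)$. Hence $Q'_u=Q_u^{\mathcal P(u)}$ whenever $\lambda(u)>0$. We define $Q'_u$ by this formula for the other vertices too.

On the support of $\nu_P$, the function $\log(Q^P_v/Q^P_{v'})$ has absolute value at most $2d_y(v,v')$. It also varies within an interval of length $2d_y(v,v')$. The first property, and Hoeffding's lemma applied with the second, give

$$\mathrm{KL}(Q^P_v\,\|\,Q^P_{v'})\le\min\{2d_y(v,v'),\ d_y(v,v')^2/2\}.\tag{4.2}$$

*Step 2: one more sample says little.* Apply (★) to $y$, and let $\lambda'$ be the restriction of $\lambda$ to $W$. This preserves routability. If $\lambda'=0$ we are done, so assume otherwise. On $W$ we have $d_y(u,\pi(u))\le t/(\Delta\sqrt L)\le t/24$.

Put $N=\lceil12L/t\rceil\le15L/t$. Draw $U$ in proportion to $\lambda'$, and then draw $Z_1,\dots,Z_{N+1}$ independently from $Q'_U$. Given $\mathcal P(U)$, the center $\pi(U)$ has entropy at most $L$. Given the center as well, compare the law of each sample with $Q^{\mathcal P(U)}_{\pi(U)}$ using the first bound in (4.2). This yields

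$$I(U;Z_1,\dots,Z_{N+1}\mid\mathcal P(U))\le L+(N+1)\,t/12.$$

By the chain rule, the left side is the sum over $j$ of

$$I(U;Z_j\mid Z_{<j},\mathcal P(U))=H(Z_j\mid Z_{<j},\mathcal P(U))-H(Z_1\mid U).$$

These terms do not increase with $j$, because the samples are exchangeable. So the last term satisfies

$$I(U;Z_{N+1}\mid Z_1,\dots,Z_N,\mathcal P(U))\le\frac L{N+1}+\frac t{12}\le\frac t6.\tag{4.3}$$

*Step 3: cutting by samples.* In each part $P$, we give every vertex $u$ a label in $V^N$ with law $D_u=(Q'_u)^{\otimes N}$. Repeat the following until all vertices of $P$ have labels. Pick a uniform vertex $v\in P$, a sample $\zeta\sim D_v$, and a uniform $\theta\in[0,1]$. Give the label $\zeta$ to every unlabeled $u\in P$ with

$$\theta\le D_u(\zeta)\Big/\sum_{v'\in P}D_{v'}(\zeta).$$

In one trial, $u$ accepts a given $\zeta$ with probability $D_u(\zeta)/|P|$, so its label has law $D_u$. In the first trial in which $u$ or $v$ accepts, both accept with probability

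$$\frac{\sum_\zeta\min(D_u(\zeta),D_v(\zeta))}{\sum_\zeta\max(D_u(\zeta),D_v(\zeta))}\ge1-2\,\mathrm{TV}(D_u,D_v).$$

By Pinsker's inequality and the second bound in (4.2), the ends of an edge $e$ inside $P$ get different labels with probability at most $\sqrt N\,y_e$.

Let $\mathcal P'$ split each part by label. The expected added cost is at most $\sqrt N\,t/\Delta\le4\sqrt{Lt}/\Delta$.

To bound the information, assign to the new part $(P,\zeta)$ the law of $Z_{N+1}$ given $U\in P$ and $(Z_1,\dots,Z_N)=\zeta$. Each label has the same law as $N$ samples, so (4.3) gives $\mathbb E\,I_{\mathcal P'}(\lambda',Q')\le t/6$. By Markov's inequality, with probability at least $1/3$ both the cost and the information are within three times these bounds. ■

**Theorem 4.3** *Fix $\eta\in(0,1)$. Let $G$ be connected with no $K_h$ minor, let $\mu$ be a probability measure on $V$, and let $\rho>0$. There are a partition $\mathcal P$ with $c(\mathcal P)=O_\eta(\log h)/\rho$ and a $\rho$-routable plan with $\lambda(V)\ge1-\eta$ and $I_{\mathcal P}(\lambda,Q)\le\eta$.*

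**Proof:** By scaling $c$ we may take $\rho=10$. Run Algorithm Link. In every round $\Delta>(\eta/3L)^{1/4}\ge24/\sqrt L$ for large $A$, so Lemma 4.2 applies. At the end the information is at most $\eta$.

There are $O_\eta(\log L)$ rounds, so the lost mass is $O_\eta(L^{-1/4}\log L)\le\eta$. The routing parameter is at most $3+\sum_i2^{-i/4}<10$. The cost is at most

$$L+\sum_{i\ge0}12\sqrt3\,L\,2^{-i/2}\,2^{i/4}=O(L).\qquad■$$

## 5 Robust and Stochastic Multi-cut

### 5.1 Rounding the first stage alone

We now replace a fractional first stage $x$ by an edge set. Any later fractional purchase $y$ is replaced by $\Lambda y$, for a fixed nonnegative matrix $\Lambda$. We begin by rounding seven eighths of the cost of $x$.

**Lemma 5.1** *Let $x\ge0$ and $0<\varepsilon\le1/2$. There are an edge set $F$, a vector $x'\ge0$ and a nonnegative matrix $\Lambda$ such that*

$$c(F)=O(\varepsilon^{-2}\log h)\,c\cdot x,\qquad c\cdot x'\le(c\cdot x)/8,$$

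*and, for every $y\ge0$ and every $s$–$t$ path $P$ in $G-F$,*

$$c\cdot\Lambda y\le(1+\varepsilon)\,c\cdot y,\qquad(x'+\Lambda y)(P)\ge d_{x+y}(s,t)-\varepsilon.$$

*The last distance is measured in $G$.*

**Proof:** We treat components separately, so assume that $G$ is connected. The case $x=0$ is trivial. Otherwise apply Theorem 4.3 with

$$\mu(u)=\frac{\sum_{e\ni u}c_ex_e}{2\,c\cdot x},\qquad\eta=\frac1{2000},\qquad\rho=\frac{\varepsilon^2}{1000\,c\cdot x}.$$

Let $F$ be the set of edges cut by $\mathcal P$, and let $\nu$ attain the information. The routing gives a random path $\Gamma_u$ from each $u$ to a destination with law $Q_u$, such that

$$\sum_u\lambda(u)\,\mathbb E\,y(\Gamma_u)\le\rho\,(c\cdot y)\quad\text{for all }y\ge0.\tag{5.1}$$

Call $u$ *regular* if

$$\lambda(u)\ge\mu(u)/2>0,\qquad\mathrm{KL}(Q_u\|\nu_{\mathcal P(u)})\le1/32,\qquad\mathbb E\,x(\Gamma_u)\le\varepsilon/16.$$

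By Markov's inequality and (5.1), the irregular vertices have measure at most $2\eta+64\eta+32\varepsilon/1000<1/16$. Let $x'_e=x_e$ if $e$ has an irregular end, and $x'_e=0$ otherwise. Then $c\cdot x'\le(c\cdot x)/8$.

Put $b_u(y)=(16/\varepsilon)\,\mathbb E\,y(\Gamma_u)$ for regular $u$, and $b_u(y)=0$ otherwise. Define

$$(\Lambda y)_{uv}=y_{uv}+x_{uv}\,\big(b_u(y)+b_v(y)\big).$$

This map is linear and nonnegative. By (5.1),

$$c\cdot\Lambda y-c\cdot y=2(c\cdot x)\sum_u\mu(u)b_u(y)\le\frac{64\rho\,(c\cdot x)}\varepsilon\,c\cdot y\le\varepsilon\,c\cdot y.$$

Now fix $y$, and call $u$ *good* if it is regular and $b_u(y)\le1$. A good vertex has $\mathbb E\,(x+y)(\Gamma_u)\le\varepsilon/8$. Its $d_{x+y}$-ball of radius $\varepsilon/2$ therefore has $Q_u$-measure at least $3/4$. By Pinsker's inequality, the ball has $\nu_{\mathcal P(u)}$-measure at least $5/8$. So the balls of two good vertices in the same part intersect, and the two vertices are within distance $\varepsilon$.

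A path $P$ in $G-F$ stays in one part. Every edge with an end that is not good satisfies $(x'+\Lambda y)_e\ge x_e+y_e$. If $P$ has no good vertex, we are done. Otherwise, replace the segment between its first and last good vertices by a path of $(x+y)$-length at most $\varepsilon$. This gives an $s$–$t$ walk in $G$ of $(x+y)$-length at most $(x'+\Lambda y)(P)+\varepsilon$. ■

**Theorem 5.2** *Let $G$ have no $K_h$ minor, let $x\ge0$, and let $0<\varepsilon\le1/2$. There are an edge set $E_0$ with $c(E_0)=O(\varepsilon^{-2}\log h)\,c\cdot x$ and a nonnegative matrix $\Lambda$ such that, for every $y\ge0$ and every $s$–$t$ path $P$ in $G-E_0$,*

$$c\cdot\Lambda y\le(1+\varepsilon)\,c\cdot y,\qquad(\Lambda y)(P)\ge d_{x+y}(s,t)-\varepsilon.$$

**Proof:** Apply Lemma 5.1 for $\lceil\log_8n\rceil$ rounds. Round $j\ge1$ uses $\varepsilon_j=\varepsilon2^{-j-1}$, the graph left by the previous round, and the previous round's vector $x'$. Let $\Lambda$ be the product of the matrices.

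Round $j$ costs $O(\varepsilon^{-2}4^j8^{-j}\log h)\,c\cdot x$, and these costs sum to the stated bound. We have $\prod_j(1+\varepsilon_j)\le e^{\varepsilon/2}\le1+\varepsilon$. The total loss in distance is at most $\sum_j\varepsilon_j\le\varepsilon/2$.

The final vector $x'$ costs at most $(c\cdot x)/n$. Cut also the edges with $x'_e>\varepsilon/(2n)$, at cost at most $2(c\cdot x)/\varepsilon$. Any surviving simple path has $x'$-length at most $\varepsilon/2$, so we may drop $x'$. ■

### 5.2 Two stages and more

**Proof of Theorem 1.1:** Apply Theorem 5.2 to $x^0$ with $\varepsilon=1/4$, obtaining $E_0$ and $\Lambda$. In $G-E_0$, every pair of scenario $k$ is at distance at least $3/4$ under $\Lambda x^k$. This vector costs at most $\frac54\,c\cdot x^k$.

Apply Theorem 5.2 again, to $\Lambda x^k$ in $G-E_0$ with $\varepsilon=1/4$, obtaining $E_k$. If a path joining a pair of scenario $k$ survived, taking $y=0$ would give $0\ge3/4-1/4$. So $E_0\cup E_k$ is feasible, and the cost bounds follow. The running time is treated in Section 5.3. ■

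**Proof of Theorem 1.2:** Theorem 1.1 bounds both two-stage gaps by $O(\log h(G))$. A single scenario with $\sigma_1=1$ is an ordinary multi-cut instance, so both gaps are at least $\mathrm{gap}(G)$.

It remains to recall why $\mathrm{gap}(G)=\Omega(\log h)$ for $h=h(G)$. We may assume that $h$ is large, so $G$ has a $K_{h-1}$ minor. Take the expander instance of [13] on $\Theta(h)$ vertices, which has gap $\Omega(\log h)$, and model its graph in this minor. Give prohibitive cost to the edges inside branch sets. Give unit cost to one representative of each expander edge, and negligible cost to all other edges. Place each terminal in its branch set. The gap is preserved. ■

The linearity of $\Lambda$ also allows more stages. Consider an explicit scenario tree with $T$ levels. Each node $v$ has an inflation factor and buys a set $E_v$. Each leaf has terminal pairs, which must be separated by the sets bought on its root path. In the relaxation, node $v$ has a vector $x^v\ge0$, and the sum of the vectors on each root-to-leaf path is a fractional multi-cut for that leaf.

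**Theorem 5.3** *If $G$ has no $K_h$ minor, every such fractional solution can be rounded to a feasible one with $c(E_v)=O(T^2\log h)\,c\cdot x^v$ at every node $v$.*

**Proof:** Put $\varepsilon=1/(2T)$ and work down from the root. At node $v$, apply Theorem 5.2 to its current vector in the graph left by its ancestors. Buy the resulting set, and multiply the vectors of all proper descendants by the resulting matrix.

The cost of any vector grows by a factor of at most $(1+\varepsilon)^T<2$. For each leaf, the distance between a pair under the sum of the unrounded vectors on its root path falls by at most $\varepsilon$ per level. After the leaf is processed, a surviving path between a pair would give $0\ge1-T\varepsilon=1/2$. So no such path exists. ■

### 5.3 Running time

The decomposition of [15] can be found with high probability in time polynomial in both $n$ and $h$. The constructions taken from [1, 11] are polynomial, as are the four recursive steps of Lemma 2.4. Wherever we chose an outcome costing at most its expectation, we can sample until the cost is within a factor of two of the bound. This changes only constants. The labeling in Lemma 4.2 takes $O(n\log n)$ expected trials per part.

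The two saddle-point problems have polynomial dimension. The ellipsoid method solves them to any inverse-polynomial additive error $\xi$. In Lemma 4.2, an approximate saddle point $(Q',y)$ satisfies

$$\sum_u\lambda(u)\,\mathrm{KL}\big(Q'_u\,\|\,Q_u^{\mathcal P(u)}\big)=O(\xi),$$

since this is the amount saved by passing to the Gibbs distributions with $\nu$ fixed. We draw the labels from the Gibbs distributions and keep $Q'$ for routing. By Pinsker's inequality and the continuity of entropy, their informations differ by an arbitrarily small inverse polynomial, for every partition. Since $t>\eta$ in every round, these errors affect only constants. The paths $\Gamma_u$ come from a multicommodity flow computation.

If $h$ is not supplied, we try every value up to $n+1$ under a polynomial time limit and keep the best feasible solution. This gives a randomized $O(\log h(G))$-approximation for both objectives on every graph.

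## 6 Conclusion and Open Problems

On every graph, adding a second stage changes the worst-case gap of the multi-cut relaxation by at most a universal constant, whether we guard against the worst scenario or the average one. Our constant is large, because it inherits the exponents of the graph minor structure theorem. A proof that avoids that theorem would be welcome.

We do not know whether the factor $T^2$ in Theorem 5.3 can be removed, so that any number of stages would cost only a constant. Our argument also needs second-stage prices to be proportional to first-stage prices, since one routing must respect both. It gives no comparable bound when edges inflate at different rates.
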